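# A square-root breadth of first moves is optimal for one-shot planning in decision trees of moderate depth

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that can inspect only $C$ nodes of a decision tree must decide how many alternatives to keep open at each level. We study this problem over all one-shot allocations in an infinitely wide tree of depth $d$, with binary zero-mean rewards that are positive with probability $p$. We assume $C\le e^{\kappa_0d}$ for a fixed $\kappa_0<\log(1/p)$, so that a path with only positive rewards is unlikely to be found. We determine the level sizes of every optimal sampled tree up to a factor polynomial in $d$, except in a final fraction $O(\log d/\log C)$ of the levels. When also $d=C^{o(1)}$, the optimum has $C^{1/2+o(1)}$ first moves for every fixed $p$. The level profile then grows by a factor that is nonincreasing with depth and smaller than $1/\sqrt p$. Its limit at the horizon is set by either a Bhattacharyya distance or a Chernoff information, with a sharp transition between them. When $d$ is of order $\log C$, we also obtain the optimal value up to a bounded error.

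## Introduction

A student planning a four-year degree faces a tree of choices that ends at a known date. There is time to look into only some of the courses. Should the student examine many programs, with one curriculum for each, or a few programs with many variants? Should the variants differ early or late? Once the plans reach graduation, effort can no longer buy depth, and the question becomes where to place the breadth.

Moreno-Bote and Mastrogiuseppe [1] introduced a model in which $C$ samples are placed in one shot on the nodes of a large decision tree. They optimized numerically over policies with a single branching factor and level-dependent sampling probabilities, and found that two branches per node are usually best. In one-level problems where options can be sampled repeatedly, the best number of options grows sublinearly with capacity [2,3], roughly as its square root in the Bernoulli model of [2]. These results do not determine the best tree when its shape is free.

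Two lines of probability theory come close to this question. For simple symmetric steps and unrestricted height, the path maximizes the expected range among trees of a given size [4], a result extended in [5,6]. A horizon rules out that solution. For a prescribed tree, the expected maximum is known accurately in branching random walks [7], in their time-inhomogeneous versions [8], and in Gaussian models that interpolate between these walks and the random energy model [9]. There the tree is given in advance.

Here we fix the horizon and optimize over all sampled trees. For capacities exponentially smaller than $p^{-d}$, we find the level sizes of the exact optimizers, away from the last levels and up to powers of $d$. To our knowledge this profile has not been studied before. The proof assumes no symmetry of the optimal tree. It compares the price of a sample with the effects of splitting and merging branches.

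## Results

### A model for one-shot search with a finite horizon

We use the model of [1], with $d\ge2$ levels and infinitely many actions per node. The agent selects $C\ge2$ non-root nodes. Each reveals an independent copy of
$$X=\begin{cases}1&\text{with probability }p,\\-p/(1-p)&\text{with probability }1-p,\end{cases}$$
where $0<p<1$. Unsampled nodes have reward zero. The agent then follows the best path in the whole tree, which may include unsampled nodes.

Join each sampled node to its nearest sampled ancestor, or to the root if there is none. This gives the *sampled tree* $T$, with $C$ non-root nodes and height at most $d$. Every such tree can occur. Let $S_v$ be the reward accumulated from the root to $v$. Since the agent can always leave for an unsampled branch, the value of the allocation is
$$V(T)=\mathbb E\,M(T),\qquad M(T)=\max_{v\in T}S_v .$$
Let $V^*(C)$ be the largest value, and call $T$ *optimal* if it attains it. Levels always refer to $T$. We write $n_k$ for the number of nodes at level $k$, and call the level-one nodes *first moves*.

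Let $\Lambda(\eta)=\log\mathbb Ee^{\eta X}$ and $I(s)=\sup_\eta\{\eta s-\Lambda(\eta)\}$. On $[0,1]$, the function $I$ increases from $0$ to $\log(1/p)$. Throughout, we fix $0<\kappa_0<\log(1/p)$, assume $C\le e^{\kappa_0d}$, and define $\kappa$, $x\in(0,1)$ and $\theta$ by
$$\kappa=\frac{\log C}{d},\qquad I(x)=\kappa,\qquad\theta=I'(x).$$
Thus $\kappa=\theta x-\Lambda(\theta)$. For a deep complete $b$-ary tree, our assumption corresponds to $pb<1$, below the threshold for all-positive paths found in [1].

### Optimal breadth at each level

For $0<t<1$, define
$$\psi(t)=\min\Big\{(1-t)I(y)+\frac{tI(a)-\kappa}{2}\ :\ a,y\in[0,1],\ \ ta+(1-t)y=x,\ \ tI(a)\le\kappa\Big\}.\tag{1}$$

**Theorem 1.** *There is $K=K(p,\kappa_0)$ such that, whenever $2\le C\le e^{\kappa_0d}$, every optimal tree satisfies*
$$d^{-K}\le\frac{n_k}{C\,e^{-d\psi(k/d)}}\le d^{K}\qquad\text{for }1\le k\le d\Big(1-K\frac{\log d}{\log C}\Big).$$

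The following heuristic explains Eq. (1). Suppose that a node at level $k$ has $N$ leaves below it. Sharing the first $k$ rewards is wasteful when two of these leaves both compete for the best path. If the shared part earns $a$ per step and both continuations earn $y$ per step, this happens with probability about
$$e^{-kI(a)}\min\{1,Ne^{-(d-k)I(y)}\}^2 .$$
Duplicating the shared part pays when this exceeds the price of a sample, which is about $1/C$. The smallest such $N$ is $e^{d\psi(k/d)}$.

### A broad first level is followed by slow branching

The profile in Theorem 1 grows by the factor $b(t)=e^{-\psi'(t)}$ per level, which we call the *effective branching factor*. To describe it, let $\hat p=p+(1-p)x$ be the frequency of positive rewards on a path that earns $x$ per step, and put
$$f(\alpha)=\hat p^{\,\alpha}p^{1-\alpha}+(1-\hat p)^\alpha(1-p)^{1-\alpha}.$$

**Theorem 2.** *Let $0<\kappa<\log(1/p)$.*

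1. *The function $\psi$ is convex and continuously differentiable, with $\psi(0+)=\kappa/2$ and $\psi(1-)=0$. The factor $b(t)$ is nonincreasing, and $1<b(t)<1/\sqrt p$.*
2. *If $\hat p\ge1-p$, the constraint $tI(a)\le\kappa$ is never active at the minimizer of Eq. (1), and $b(1-)=1/f(1/2)$. If $\hat p<1-p$, it is active for all $t$ near $1$, and $b(1-)=1/\min_{[0,1]}f$.*
3. *As $\kappa\to0$ with $p$ fixed, $\psi(t)/\kappa\to\frac1{1+t}-\frac12$ uniformly in $t$.*

Part 1 gives $d\psi(1/d)=\frac12\log C+O(1)$. Hence, if $C\le e^{\kappa_0d}$ and $d=C^{o(1)}$, every optimal tree has
$$n_1=C^{1/2+o(1)}$$
first moves. When $d$ is of order $\log C$, the error is at most a power of $\log C$. After this broad start, the effective branching factor is below two whenever $p\ge1/4$.

In part 2, $\log b(1-)$ is the Bhattacharyya distance between the Bernoulli laws $p$ and $\hat p$ in the first case, and their Chernoff information in the second. The second case occurs exactly when $p<1/2$ and $\kappa<(1-2p)\log\frac{1-p}p$, that is, in poor environments at low capacity for the horizon.

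By part 3, the profile at longer horizons does not depend on $p$. If $\log C=o(d)$ and $d=C^{o(1)}$, then for fixed $t\in(0,1)$,
$$n_{\lfloor td\rfloor}=C^{\frac32-\frac1{1+t}+o(1)}.$$

### The value of the optimal allocation

**Theorem 3.** *Fix $\kappa_1>0$ and suppose $\kappa_1\le\kappa\le\kappa_0$. Then*
$$V^*(C)=xd-\frac{1}{2\theta}\log d+O(1).$$
*Sampling $\lfloor C/d\rfloor$ disjoint paths of length $d$ has value $xd-\frac3{2\theta}\log d+O(1)$. So does the complete $b$-ary tree, for fixed $b\ge2$ with $pb<1$ and $C=b+\dots+b^d$.*

The statement on $b$-ary trees follows from [7]. Thus uniform branching and branching only at the root both fall short of the optimum by $\theta^{-1}\log d+O(1)$.

## Discussion

In the range of horizons considered here, no single branching factor describes the optimal allocation. On a logarithmic scale, half of all the branching takes place at the first move. This complements [1], where the horizon is unlimited and one branching factor serves all levels. The square root recalls [2], but its origin is different, since no node is sampled twice. Heuristically, two given first moves out of $n$ compete for the best path with probability about $n^{-2}$, and this must balance the price $1/C$.

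Theorem 1 concerns exact optimizers, whose shape is settled by very small differences in value. The simple tree in Sec. 8 has a different profile and comes within $O(1)$ of the optimum. We have not optimized $K$, so the theorem makes no quantitative prediction at small capacities or when $d$ is a fixed power of $C$. It remains open whether $n_1$ is within a constant factor of $\sqrt C$ when $d$ is of order $\log C$, and how the last levels are arranged.

## Methods

### 1. Conventions and elementary estimates

Positive constants $c,K$ depend only on $p$ and $\kappa_0$ and may change between lines. A node counts as its own descendant. We put $M_v=\max_w(S_w-S_v)$, the maximum being over descendants $w$ of $v$.

Let $Y_n$ be a sum of $n$ independent rewards and $U_n=\max_{0\le i\le n}Y_i$. The support of $Y_n$ has spacing $\Delta=1/(1-p)>1$. Write $G_n(s)=nI(s/n)$, which is jointly convex in $(n,s)$. Doob's inequality gives
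$$P(U_n\ge s)\le e^{-\eta s+n\Lambda(\eta)}\qquad(\eta\ge0,\ s\in\mathbb R).\tag{2}$$
For $n\ge1$ and $0\le s\le n$, let $s^-\le s\le s^+$ be the nearest support points of $Y_n$. Then
$$P(Y_n=s^\pm)\ge c\,n^{-2}e^{-G_n(s)}.\tag{3}$$
Indeed, the standard binomial bound gives $P(Y_n=s^-)\ge e^{-G_n(s^-)}/(n+1)$. Moreover $G_n(s^-)\le G_n(s)+K$, and consecutive binomial probabilities differ by a factor at most $Kn$.

Harris' inequality [10] states that decreasing events of independent variables are positively correlated. By Eq. (2), $P(U_d\ge xd)\le1/C$. Thus every tree of height at most $d$ with at most $C$ leaves satisfies
$$P(M\le xd)\ge(1-1/C)^C\ge1/4.\tag{4}$$

Let $x_0\in(0,1)$ satisfy $I(x_0)=\kappa_0$. Since $I$ and $\Lambda$ are quadratic to leading order at zero, uniformly for $\kappa\le\kappa_0$ we have
$$\kappa\le\theta x\le K\kappa,\qquad\Lambda(\theta)\ge c\kappa,\qquad\max\{\theta^2,\ \Lambda(2\theta),\ I(x/x_0)\}\le K\kappa.$$

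In Secs. 3–7 we assume $C\ge d^{K_0}$, with $K_0$ chosen after all other constants. This loses nothing, because otherwise the range of $k$ in Theorem 1 is empty once $K\ge K_0$. Put
$$\tau=\frac{\log d}\kappa .$$
Increasing $K_0$ makes both $d$ and $d/\tau$ as large as needed. In particular, $\tau\ge1$, $x\tau\ge1+\Delta$ and $\kappa\ge1/d$.

### 2. The variational problem and the proof of Theorem 2

After eliminating $y$, the objective in Eq. (1) is strictly convex in $a$, with derivative $t\,[I'(a)/2-I'(y)]$. The minimizer is therefore unique and continuous in $t$. Every feasible pair satisfies $t(\theta a-\Lambda(\theta))\le\kappa=\theta x-\Lambda(\theta)$, which rearranges to
$$\theta y\ge\Lambda(\theta).\tag{5}$$
The derivative is negative for $a\le x$, and $I'(1-)=\infty$. So the minimizer has $0<y<x<a<1$. At the minimizer, set
$$\eta=I'(y),\qquad\beta=I'(a),\qquad\rho=\beta/\eta.$$
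Then $\eta<\theta<\beta$ and $1<\rho\le2$, with $\rho=2$ unless $tI(a)=\kappa$. In either case,
$$tI(a)+\rho(1-t)I(y)=\kappa+\rho\,\psi(t).\tag{6}$$
Convexity gives $tI(a)+(1-t)I(y)\ge\kappa$, and the pair $a=y=x$ is feasible. Hence
$$0\le\psi(t)\le\kappa(1-t)/2.\tag{7}$$

*Part 1.* As $t\to0$ we have $y\to x$, so $\psi(0+)=\kappa/2$. Eq. (7) gives $\psi(1-)=0$.

Take any $\rho'\in[1,2]$ and $\eta'\ge0$. Replacing the denominator $2$ in Eq. (1) by $\rho'$ cannot increase the objective. The definition of $I$ then gives
$$\psi(t)\ge\eta'x-(1-t)\Lambda(\eta')-\frac{t\Lambda(\rho'\eta')+\kappa}{\rho'},$$
with equality at $(\rho,\eta)$ by Eq. (6). So $\psi$ is a maximum of affine functions and has a continuous choice of subgradient. It is thus convex and continuously differentiable, and
$$b(t)=\frac{(\mathbb Ee^{\rho\eta X})^{1/\rho}}{\mathbb Ee^{\eta X}}.\tag{8}$$
This exceeds one because $\rho>1$. It is below $1/\sqrt p$ because $\rho\le2$ and $\mathbb Ee^{2\eta X}\le e^\eta\,\mathbb Ee^{\eta X}<(\mathbb Ee^{\eta X})^2/p$.

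*Part 2.* We have $\log f(\alpha)=\Lambda(\alpha\theta)-\alpha\Lambda(\theta)$. Hence $H(\theta):=\theta\Lambda'(\theta/2)-\Lambda(\theta)$ has the sign of
$$f'(1/2)=(\hat p-p)\Big(\frac{w_1}{\sinh w_1}-\frac{w_2}{\sinh w_2}\Big),\qquad w_1=\tfrac12\log\frac{\hat p}p,\quad w_2=\tfrac12\log\frac{1-p}{1-\hat p}.$$
Since $w/\sinh w$ decreases, this is the sign of $\hat p-(1-p)$. The calculation holds for every $\theta>0$, and $\hat p$ increases with $\theta$.

If the constraint is active, then $\kappa\ge\beta x-\Lambda(\beta)=\kappa+(1-t)(\beta y-\Lambda(\beta))$, so
$$\beta y\le\Lambda(\beta).\tag{9}$$
As $y\ge\Lambda'(\beta/2)$, this forces $H(\beta)\le0$. That is impossible when $\hat p\ge1-p$, because $\beta>\theta$. In this case $\rho=2$ throughout. Since $\beta\to\theta$ as $t\to1$, Eq. (8) gives $b(1-)=1/f(1/2)$.

Now let $\hat p<1-p$. If $\rho=2$ along a sequence $t\to1$, then Eq. (5) gives $H(\theta)\ge0$, a contradiction. So the constraint is active near $t=1$, where $\psi(t)=(1-t)I(y)$. By Eqs. (5) and (9), $y\to\Lambda(\theta)/\theta$. Therefore $\log b(1-)=I(\Lambda(\theta)/\theta)=-\min_{[0,1]}\log f$.

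*Part 3.* Write $a=xa'$ and $y=xy'$. For fixed $t$, the objective divided by $\kappa$ converges uniformly to $(1-t)y'^2+(ta'^2-1)/2$. On the line $ta'+(1-t)y'=1$, this is minimized at $a'=2y'=2/(1+t)$, with value $\frac1{1+t}-\frac12$. This point is feasible for small $\kappa$, because $ta'^2<1$. Monotonicity in $t$ and the endpoint values make the convergence uniform. ∎

### 3. The price of a sample

**Lemma 1.** *For $j\ge0$, $V^*(C+j)\le V^*(C)+jd/C$. Also, $V^*(C)\ge V^*(C-d)+c/(d^2C)$.*

*Proof.* A tree with $n$ non-root nodes has at least $n/d$ leaves. One of them is the unique maximizer with probability at most $d/n$. Deleting it lowers $M$ only on that event, and by at most one. Iterating gives the first bound.

For the second, attach a new path of length $d$ to the root of an optimal tree of size $C-d$. By Eqs. (4) and (3), the gain is at least $\frac14P(Y_d\ge xd+1)\ge c/(d^2C)$. ∎

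### 4. Splitting a branch

Making paths independent increases their maximum stochastically, a familiar comparison between trees (see [11]). The next lemma quantifies the gain and compares it with the price.

**Lemma 2.** *Let $v$ be at level $k\ge1$ of an optimal tree. Let $0\le u\le\min(k,xd)$ and $z=xd+1-u$. Then*
$$P(M_v>z)\le Kd^4e^{(G_k(u)-\kappa d)/2}+3d\,P(U_{d-k}>z).$$

*Proof.* Order the leaves below $v$ from left to right. For an interval $J$ of these leaves, let $T_J$ be the union of the paths from $v$ to $J$, and put $M_J=\max_{w\in T_J}(S_w-S_v)$.

Take disjoint intervals $J,J'$. Let $T_0$ be the union of the paths from the root to $v$ and to all leaves of $T$ outside $J\cup J'$. Form $T_1$ by attaching separate copies of $T_J$ and $T_{J'}$ to $T_0$ at $v$. Only ancestors of the endpoints of $J$ and $J'$ are duplicated, so at most $4d$ nodes are added. Harris' inequality, conditional on the rewards along the path to $v$, gives $V(T_1)\ge V(T)$.

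Form $T_2$ by moving the copy of $T_{J'}$ to the end of a new root path of length $k$. By Lemma 1,
$$V(T_2)-V(T_1)\le5d^2/C.\tag{10}$$

For a threshold $\zeta$, define
$$\omega(s)=P(M(T_0)\le\zeta\mid S_v=s),\qquad F_J(s)=P(M_J\le\zeta-s).$$
Both functions are nonincreasing. For $\omega$, this follows by coupling consecutive values of $S_v$: turn a uniformly chosen negative reward on the path into a positive one. With $S,S'$ independent copies of $Y_k$,
$$\begin{aligned}P(M(T_1)\le\zeta)-P(M(T_2)\le\zeta)&\ge\operatorname{Cov}\big((\omega F_J)(S),F_{J'}(S)\big)\\&=\mathbb E\big[\big((\omega F_J)(S')-(\omega F_J)(S)\big)\big(F_{J'}(S')-F_{J'}(S)\big);\,S'<S\big].\end{aligned}$$
The integrand is nonnegative. Restricting it to $S'<u\le S$ gives the lower bound
$$P(Y_k\ge u)\,P(M(T_0)\le\zeta,\,S_v<u)\,P(M_J\in W)\,P(M_{J'}\in W),$$
where $W=(\zeta-u^+,\zeta-u^++\Delta]$. For $\zeta\ge xd$, the second factor is at least $\frac14P(Y_k<0)\ge c$, by Harris' inequality and Eq. (4).

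Divide $(z,z+d]$ into $2d$ cells $(s,s+\frac12]$. For each cell, every $\zeta\in[u^++s-\frac12,\,u^++s]$ exceeds $xd$ and gives a window $W$ containing the cell. If $M_J$ and $M_{J'}$ both give some cell probability greater than $\gamma$, integrating over $\zeta$ yields $V(T_2)-V(T_1)\ge c\gamma^2P(Y_k\ge u)$. By Eqs. (10) and (3), this is impossible for
$$\gamma=Kd^2e^{(G_k(u)-\kappa d)/2}$$
with $K$ large. Hence, in any family of disjoint intervals, at most $2d$ satisfy $P(M_J>z)>2d\gamma$.

Finally, scan the leaves from left to right, closing an interval as soon as $P(M_J>z)>2d\gamma$. There are at most $2d+1$ intervals, including a remainder. Each has $P(M_J>z)\le2d\gamma+P(U_{d-k}>z)$. A union bound completes the proof. ∎

### 5. The lower bound in Theorem 1

Let $T$ be optimal. Put $h_i=\lceil A_i\tau\rceil$ and $D_i=d-h_i$ for $i=1,2$. The constant $A_2$ is chosen below. Then $A_1>A_2$ is taken large enough that
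$$(h_1-h_2)/x_0\ge h_1+13\tau.\tag{11}$$
For each node at level $D_1$ that has a descendant at level $D_2$, mark one such descendant. Let $\mathcal L$ be the set of marks, and let $m_v$ count the marks below $v$.

*There are many marks.* By convexity and Eq. (3), $P(Y_d\ge x(d-5\tau))\ge cd^3/C$. Among $\lfloor C/d\rfloor$ disjoint paths, one reaches this reward with probability at least $1-e^{-cd^2}$. So $V(T)\ge x(d-6\tau)$, and Jensen's inequality gives
$$\mathbb Ee^{\theta M}\ge d^{-K_1}Ce^{d\Lambda(\theta)},$$
with $K_1$ independent of $A_1,A_2$. On the other hand,
$$e^{\theta M}\le\sum_{\text{level}(w)<D_2}e^{\theta S_w}+\sum_we^{\theta S_w}\Big(\sum_{w'}e^{2\theta(S_{w'}-S_w)}\Big)^{1/2}.$$
In the second term, $w$ ranges over the level-$D_1$ ancestors of marks and $w'$ over the descendants of $w$. Taking expectations and using Cauchy–Schwarz,
$$d^{-K_1}C\le2Ce^{-h_2\Lambda(\theta)}+e^{h_1\Lambda(2\theta)/2}\sqrt{|\mathcal L|\,C}.$$
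Choose $A_2$ so that the first term on the right is at most half the left side. Then
$$|\mathcal L|\ge d^{-K}C.\tag{12}$$

*No node has too many marks.* We claim that every $v$ at level $1\le k\le D_2$ satisfies
$$m_v\le d^Ke^{d\psi(k/d)}.\tag{13}$$
For $k\ge D_1$ this holds because $m_v\le1$. Let $k<D_1$, put $h=d-k$, and let $(a,y)$ minimize Eq. (1) at $t=k/d$.

We first show that every node $w$ at a level $j\in[k,d]$ satisfies
$$P\big(M_w>y(d-j)+12x\tau+1\big)\le\frac1{2d}.\tag{14}$$
Put $\lambda_j=ka+(j-k)y\le xd$. Joint convexity gives $G_j(\lambda_j)\le\kappa d$, since this holds at $j=k$ and at $j=d$. For $u=\max(\lambda_j-12x\tau,0)$, it follows that
$$G_j(u)\le(u/\lambda_j)\,\kappa d\le\kappa d-12\log d.$$
Also $P(U_{d-j}>xd-u)\le d^{-12}$. This follows from Eqs. (2) and (5) if $u>0$, and from $C\ge d^{12}$ if $u=0$. Since $xd+1-u\le y(d-j)+12x\tau+1$, Lemma 2 bounds the probability in Eq. (14) by $Kd^{-2}$, as required.

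For a mark $\ell$ below $v$, consider the following conditions on the rewards along the path from $v$ to $\ell$:

- The first $D_1-k$ rewards sum to more than $y(D_1-k)-\Delta$, and their first $i$ sum to at most $yi$ for every $i\le D_1-k$.
- The remaining $h_1-h_2$ rewards sum to at least $(x/x_0)(h_1-h_2)$.

Any sequence with average at most $y$ has a cyclic shift whose partial averages are all at most $y$: start just after a maximum of the centered partial sums. By this cycle lemma and Eq. (3), the first condition has probability at least $cd^{-3}e^{-hI(y)}$. The second is independent of it and has probability at least $d^{-K}$, again by Eq. (3). By Eq. (11), the two together imply
$$S_\ell-S_v>z^*:=yh+12x\tau+1.$$

Condition on path rewards satisfying both conditions. Any other mark below $v$ leaves this path at a node $w$ of level $j\in[k,D_1)$, where $S_w-S_v\le y(j-k)$. The rewards off the path are independent of the conditioning. By Eq. (14) and a union bound over $w$, with conditional probability at least $1/2$ no other mark $\ell'$ below $v$ has $S_{\ell'}-S_v>z^*$.

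The events that $\ell$ is the only such mark are disjoint for different $\ell$. Using Lemma 2 with $u=ka$ for the last inequality, we obtain
$$m_v\,d^{-K}e^{-hI(y)}\le P(M_v>yh+1)\le Kd^4e^{(kI(a)-\kappa d)/2}+3d\,e^{-hI(y)}.$$
Since $\psi\ge0$, this proves Eq. (13). Eqs. (12) and (13) give $n_k\ge d^{-K}Ce^{-d\psi(k/d)}$ for $1\le k\le D_2$, which covers the range in Theorem 1. ∎

### 6. The best path is rarely poor

**Lemma 3.** *In any tree, let $\mathcal A$ be a set of nodes at level $n\ge1$, and let $R\ge1$. Suppose each node at level $j\in[1,n]$ has at most $Re^{\kappa(n-j)/2}$ descendants in $\mathcal A$. If $s$ is a support point of $Y_n$ with $\theta s/n-\Lambda(\theta)\ge3\kappa/4$, then*
$$P(M<s)\le\exp\big(-c\,\kappa^K|\mathcal A|\,P(Y_n=s)/R\big).$$

*Proof.* Fix a first move. Let $Z$ count its descendants $\ell\in\mathcal A$ with $S_\ell\ge s$. Summing over its descendants in $\mathcal A$,
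$$P(Z\ge1)\ge\sum_\ell P(Y_n=s)\,\mathbb E[1/Z\mid S_\ell=s].$$
Condition on $S_\ell=s$, and let $\Sigma_h$ be the sum of the last $h$ rewards on the path to $\ell$. Given the rewards on this path, Eq. (2) bounds the mean of $Z$ by
$$Q=R\sum_{h=0}^{n-1}e^{\kappa h/2-\theta\Sigma_h+h\Lambda(\theta)}.$$
Choose a constant $\varepsilon\in(0,1]$ with $\varepsilon\theta^2\Delta^2\le\kappa$. Hoeffding's bound for sampling without replacement [12] gives
$$\mathbb Ee^{-\varepsilon\theta\Sigma_h}\le e^{-\varepsilon\theta hs/n+\varepsilon^2\theta^2\Delta^2h/8}.$$
Hence $\mathbb EQ^\varepsilon\le R^\varepsilon\sum_he^{-\varepsilon\kappa h/8}\le KR^\varepsilon/\kappa$. Applying Jensen's inequality twice,
$$\mathbb E[1/Z\mid S_\ell=s]\ge(\mathbb EQ^\varepsilon)^{-1/\varepsilon}\ge c\,\kappa^{1/\varepsilon}/R.$$
The subtrees of different first moves are independent, which proves the lemma. ∎

Return to the optimal tree $T$. By Eqs. (13) and (7), its marks satisfy the hypothesis of Lemma 3 with $n=D_2$ and $R=d^K$. Each first move carries at most $d^K\sqrt C$ marks. By Eq. (12), discarding any $2d$ first moves therefore leaves at least $|\mathcal L|/2$ marks.

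Put $\zeta_0=x(D_2-A_3\tau)$, and let $s=\zeta_0^+$ in the support of $Y_{D_2}$. Convexity and Eq. (3) give $P(Y_{D_2}=s)\ge cd^{A_3-2}/C$. The condition on $s$ in Lemma 3 holds because $d/\tau$ is large. For a large enough constant $A_3$, we conclude that
$$P(M(T')<\zeta_0)\le e^{-d^2}\tag{15}$$
for every tree $T'$ that retains, unchanged, all but at most $2d$ of the first-move subtrees of $T$. Note that $r:=xd-\zeta_0$ satisfies $e^{\theta r}\le d^K$.

### 7. Merging branches and the upper bound in Theorem 1

Fix $1\le k<d$ and put $h=d-k$. Take $a,y,\eta,\rho$ from Sec. 2 at $t=k/d$. Call a level-$k$ node *light* if the number of leaves below it is at most
$$N=d^{-5}e^{-\theta r}e^{d\psi(k/d)}.$$
We show that there cannot be $d$ disjoint pairs of light siblings. Suppose there were. Merge the pairs one at a time: for a pair $v,v'$, delete $v'$ and attach its children to $v$. All the resulting trees satisfy Eq. (15).

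Consider one merge and a threshold $\zeta$. Put $g(s)=P(s+M_v>\zeta)$ and $g'(s)=P(s+M_{v'}>\zeta)$, both before the merge. Condition on all rewards outside the two subtrees, and let $w$ be the common parent. If the maximum outside these subtrees exceeds $\zeta$, the merge does not change the conditional probability of $M\le\zeta$. Otherwise it increases that probability by
$$\operatorname{Cov}_X\big(g(S_w+X),\,g'(S_w+X)\big).$$
So $P(M\le\zeta)$ increases by at most $\mathbb E[g(Y_k)g'(Y_k)]$.

By a union bound and Eq. (2), both $g(s)$ and $g'(s)$ are at most $\min\{1,Ne^{-\eta(\zeta-s)+h\Lambda(\eta)}\}$. We have $\min\{1,\xi\}^2\le\xi^\rho$ for $\xi\ge0$. Hence, for $\zeta\ge\zeta_0$,
$$\begin{aligned}\mathbb E[g(Y_k)g'(Y_k)]&\le(Ne^{\eta r})^\rho\,e^{-\rho\eta xd+\rho h\Lambda(\eta)+k\Lambda(\rho\eta)}\\&=(Ne^{\eta r})^\rho\,e^{-kI(a)-\rho hI(y)}\le d^{-5}/C.\end{aligned}$$
The equality uses $xd=ka+hy$, and the last step uses Eq. (6) and $\eta<\theta$.

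For $\zeta<\zeta_0$, Eq. (15) bounds the increase by $e^{-d^2}$. Integrating over $\zeta\in[0,d]$ and summing over the $d$ merges, the total loss of value is at most $d^{-3}/C+d^2e^{-d^2}\le2d^{-3}/C$. The final tree has $C-d$ non-root nodes, so this contradicts Lemma 1.

Now pair light siblings until each parent has at most one unpaired light child. There are fewer than $d$ pairs, so at most $n_{k-1}+2d$ nodes are light. At most $C/N$ nodes are not light. Thus
$$n_k\le n_{k-1}+2d+d^KCe^{-d\psi(k/d)}.$$
The quantity $Ce^{-d\psi(k/d)}$ increases with $k$ and is at least $\sqrt C$, by Theorem 2 and Eq. (7). Summing from $n_0=1$ completes the proof of Theorem 1. ∎

### 8. Proof of Theorem 3

Constants may now depend on $\kappa_1$, and we may assume that $d$ is large. Put $\mu=xd-\frac1{2\theta}\log d$. The coefficient $1/2$ is that of independent leaves, as in the random energy model (see [9]).

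*Upper bound.* Under the law tilted by $e^{\theta Y_j}$, every point mass of $Y_j$ is at most $K/\sqrt j$. Summing over support points gives $P(Y_j>\zeta)\le Kj^{-1/2}e^{j\Lambda(\theta)-\theta\zeta}$. Summing over $j\le d$ and over leaves, a tree with $L$ leaves satisfies
$$P(M>\zeta)\le K(L/C)\,e^{-\theta(\zeta-\mu)}\qquad(\zeta\ge0).\tag{16}$$
Since $L\le C$, integration gives $V^*(C)\le\mu+K$.

*Lower bound.* Build the subtree of a first move so that each node at level $d-h$ has exactly $2^{\lfloor\kappa h/(2\log2)\rfloor}$ leaves below it, all at level $d$. Its size is at most $K$ times its number of leaves, hence at most $K\sqrt C$. Taking as many copies as capacity allows gives $L\ge cC$ leaves.

Lemma 3 applies with $n=d$ and $R=1$. For $xd-\sqrt d\le\zeta\le xd$, Stirling's formula gives $C\,P(Y_d=\zeta^+)\ge ce^{\theta(\mu-\zeta)}$. Therefore
$$P(M<\zeta)\le\exp\big(-c(L/C)\,e^{\theta(\mu-\zeta)}\big).\tag{17}$$
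For $0\le\zeta<xd-\sqrt d$, use the bound at $xd-\sqrt d$. Since $M\ge0$, integration gives $V^*(C)\ge\mu-K$.

*The two comparison policies.* Eqs. (16) and (17) also hold for $L=\lfloor C/d\rfloor$ disjoint paths. Their value is thus $\mu-\theta^{-1}\log d+O(1)$.

In the complete $b$-ary tree, let $B_j$ be the maximum of $S_v$ at level $j$. Let $x_b\in(0,1)$ solve $I(x_b)=\log b$, and put $\theta_b=I'(x_b)$. The theorem of Addario-Berry and Reed [7] gives
$$\mathbb EB_d=x_bd-\frac3{2\theta_b}\log d+O(1).$$
Since $\kappa=\log b+O(1/d)$, we may replace $x_b,\theta_b$ by $x,\theta$.

Finally, $B_{j+1}-B_j$ is at least the largest reward among the children of the leftmost maximizer at level $j$. These lower bounds are independent, identically distributed and bounded, with positive mean. Hence $M-B_d$ is dominated by the maximum of a random walk with bounded steps and negative drift, and $\mathbb E(M-B_d)=O(1)$. ∎
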